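\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\def\T{\mathrm{\scriptscriptstyle T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{Empirical Bayes data integration beyond rotation invariance:
near-minimax regret for multi-response regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pooling of $n$ linear regressions that share $p$ predictors, as in multi-tissue studies of gene expression. For a Gaussian prior with a convergent spectrum, Chakraborty and Xue obtained the asymptotically best rotation invariant linear shrinkage rule. We construct an estimator that shrinks each direction of the predictor space by its own rule. It satisfies an oracle inequality for all $n$ and $p$, every full-rank design, every quadratic loss and every fixed coefficient matrix. In each direction, the benchmark is the best estimator, linear or not, that is equivariant under the rotations fixing that direction. In the proportional regime the regret per coefficient is $O(n^{-1/2}\log^5n)$, and we show that this is minimax optimal up to logarithmic factors. Under a Gaussian prior we obtain finite-sample bounds for the generalized relative savings losses. We also give conditions under which the limiting loss is strictly below the rotation invariant optimum.
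\end{abstract}

\section{Introduction}

Studies of gene expression often regress the expression of one gene, in each of $n$ tissues, on the same $p$ genetic markers. The tissues are related, so the $n$ least squares fits can be improved by pooling them. The coefficient matrix need not be sparse or of low rank, and one would like a pooling method whose guarantees require no such structure.

The empirical Bayes approach to this problem is due to \cite{EM72,EM76}. Under a Gaussian prior, they reduced it to estimating an inverse covariance matrix under the relative savings loss. \cite{MS22} showed that the Efron--Morris estimator improves on the unpooled one under matrix quadratic loss as well. Recently, \cite{CX26} solved the Efron--Morris problem asymptotically within the rotation invariant class, building on \cite{LP11} and \cite{LW22}. They assume that $p/n\to c\ne1$ and that the population spectrum is bounded and convergent. Their main result (Theorems 3.6 and 3.8, with Theorems 3.10 and 3.12 for $p>n$) gives the limit of the loss and a consistent estimate of the shrinkage function minimizing it. Finer results on rotation invariant covariance shrinkage, under regularity conditions on the spectrum, are given by \cite{DLY24} and \cite{LP24}. Rotation invariant estimators of a high-rank mean matrix are studied by \cite{T22} and \cite{PM24}.

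A rotation invariant rule applies one shrinkage function in all directions of the predictor space. This is restrictive, because the design makes some directions more costly than others, and because the signal may differ between directions. The work closest to ours is \cite{L21}, who showed for signals of fixed rank that denoising groups of coordinates separately can beat optimal singular value shrinkage. We borrow that idea and use it for single directions and signals of any rank. For single-response regression, optimality within the class of spectral filters is studied by \cite{LMS26} and by \cite{LGH26}, who use Krylov approximation. Our benchmark is not restricted to spectral filters.

In this paper we strengthen the optimality result of \cite{CX26}, within their Gaussian regression model, in three ways. First, the competitors are all estimators that are equivariant under the rotations fixing the direction being estimated. This larger class can lower the limiting loss by a constant. Second, the guarantee holds in finite samples, for every coefficient matrix and every quadratic loss, with no prior and no limiting spectrum. Third, we find the minimax rate. Over standardized signals of operator norm at most $M\ge C_0\sqrt{n+p}$, the minimax regret in one direction is
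\[
\min(n,p,M)\qquad\text{up to powers of }\log(2n).
\]
For comparison, the risk of least squares in one direction is $n$.

Section \ref{sec:setup} describes the model and the estimator. Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:cov} treats the relative savings loss and the comparison with rotation invariant rules. All proofs are in the Supplementary Material.

\section{Data integration by directional shrinkage}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_k(\cdot)$ for the $k$th largest singular value, which is zero beyond the rank. The letter $C$ denotes absolute constants. Throughout, $n\ge1$ and $p\ge2$.

Source $t$ follows $y^{(t)}=X\beta^{(t)}+\varepsilon^{(t)}$, where $X$ has full column rank and all errors are independent $\mathrm N(0,\sigma^2)$. As in \cite{CX26}, $Q=\sigma^2(X^\T X)^{-1}$ is treated as known. Let $B$ and $\widehat B$ be the $n\times p$ matrices whose rows are the $\beta^{(t)}$ and their least squares estimates. Then
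\[
Z=\widehat BQ^{-1/2}=\Theta+W,\qquad \Theta=BQ^{-1/2},
\]
where $W$ has independent standard normal entries. For a nonzero loss matrix $\Psi\succeq0$, fix a spectral decomposition $A=Q^{1/2}\Psi Q^{1/2}=\sum_{j=1}^pa_jv_jv_j^\T$. The estimator $\widetilde B=\widetilde\Theta Q^{1/2}$ has loss
\begin{equation}\label{eq:loss}
\tr[(\widetilde B-B)\Psi(\widetilde B-B)^\T]=\sum_{j=1}^pa_j|\widetilde\Theta v_j-\Theta v_j|^2 .
\end{equation}
The Frobenius loss gives $A=Q$. The in-sample prediction loss $\Psi=Q^{-1}$ gives $A=\Id$, and then any orthonormal basis may be used.

For a unit vector $v$, let $\mathcal E(v)$ be the class of measurable maps $\delta:\RR^{n\times p}\to\RR^n$ such that
\[
\delta(OZR)=O\delta(Z)\qquad\text{for all orthogonal $O$ and $R$ with }Rv=v .
\]
Put $S=Z^\T Z/n$. The class contains $\widetilde\Theta v$ for every bi-orthogonally equivariant $\widetilde\Theta$, and so contains the linear shrinkage rules $Z\{\Id-f(S)\}v$. It also allows $f$ to depend on $v$ and on the coordinates of $v$ in the eigenbasis of $S$.

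To cover all the losses of \cite{CX26}, we allow a weight $\Phi=w(ZZ^\T/n)$, where $w\ge0$ is measurable. Define
\[
\mathbf R_w(\delta;\Theta,v)=\E\,(\delta-\Theta v)^\T\Phi(\delta-\Theta v),\qquad
\mathbf R^*_w(\Theta,v)=\inf_{\delta\in\mathcal E(v)}\mathbf R_w(\delta;\Theta,v).
\]
We omit the subscript when $w\equiv1$. The rule in the infimum may be chosen with knowledge of $\Theta$.

\subsection{The proposed estimator}

We expand $y=Zv$ in the principal components of the remaining directions. Write
\[
Z(\Id-vv^\T)Z^\T=U\diag(s_1^2,\dots,s_n^2)U^\T,\qquad 0\le s_1\le\dots\le s_n,\qquad z=U^\T y .
\]
The signs of the columns of $U$, and the basis of the null space, are chosen uniformly at random. The noise in $z$ is $\zeta=U^\T Wv$, and $\E(z_i\zeta_i\mid s,U)=1$. We estimate $\zeta$ by a simple vector that obeys empirical versions of this identity.

Let $L=\lceil100\log(2n)\rceil$, and let $\mathcal P$ be the polynomials of degree less than $L$. For $J\subset\{1,\dots,n\}$, put
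\[
\mathcal K_J=\{(f(s_i)z_i)_{i\in J}:f\in\mathcal P\}.
\]
For an interval $J$ of indices, let $\mathcal C_J$ be the set of $g\in\RR^J$ such that $\max_i|g_i|\le\sqrt L$ and
\begin{equation}\label{eq:test}
\Big\{\sum_{i\in I}f(s_i)(z_ig_i-1)\Big\}^2\le4000L\sum_{i\in I}f(s_i)^2(L+z_i^2)
\end{equation}
for all intervals $I\subset J$ and all $f\in\mathcal P$. Call $g$ a \emph{fit on $J$} if $g\in\mathcal C_J$ and $\dist(g,\mathcal K_J)\le1$. The fits on $J$ form a compact convex set. A fit restricts to a fit on every subinterval, and $0$ is a fit on every singleton.

Starting at index $1$, take the longest interval that has a fit, and repeat from the next index. Since fits restrict, this gives a partition with the fewest possible intervals having fits. Let $\hat g$ equal the fit of least norm on each interval, and set
\[
\hat\theta_v=U(z-\hat g),\qquad \widehat\Theta=\sum_{j=1}^p\hat\theta_{v_j}v_j^\T,\qquad \bar B=\widehat\Theta Q^{1/2}.
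\]
For each $I$, condition \eqref{eq:test} is a single convex quadratic inequality in $g$. Hence $\hat g$ is found by solving $O(n)$ convex programs of polynomial size. Averaging over the random choice of $U$ gives a member of $\mathcal E(v)$ with no larger risk.

\section{Estimation of the coefficient matrix}\label{sec:main}

Our main result is the following oracle inequality. Define
\[
\mathsf N(\Theta)=\min\Big\{n,\ p,\ \sqrt{n+p}+\min_{k\ge0}\big(k+\sigma_{k+1}(\Theta)\big)\Big\}.
\]

\begin{theorem}\label{thm:upper}
For all $n,p$, all $\Theta\in\RR^{n\times p}$, all unit vectors $v$ and all weights $w$,
\[
\mathbf R_w(\hat\theta_v;\Theta,v)\le\mathbf R^*_w(\Theta,v)+C\,(\E\|\Phi\|^2)^{1/2}\,\mathsf N(\Theta)\log^5(2n).
\]
In particular, for all $B$, $Q$ and $\Psi$,
\[
\E\tr[(\bar B-B)\Psi(\bar B-B)^\T]\le\sum_{j=1}^pa_j\mathbf R^*(\Theta,v_j)+C\tr(A)\,\mathsf N(\Theta)\log^5(2n).
\]
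\end{theorem}

The risk of least squares is $n\tr A$. Relative to it, the remainder is $O(n^{-1/2}\log^5n)$ whenever $p=O(n)$ and all but $O(\sqrt n)$ singular values of $\Theta$ are $O(\sqrt n)$. The other singular values may be arbitrarily large. Since $B$ is fixed, the inequality can be integrated against any prior, including mixtures and priors with dependence between tissues.

The main step of the proof shows that an oracle at least as good as every rule in $\mathcal E(v)$ is almost exactly a piecewise polynomial shrinker, with $\mathsf N(\Theta)$ pieces up to logarithms. In a Lanczos basis, the law of the signs of the singular vectors is that of a one-dimensional Ising chain. Decay of correlations along the chain removes the components of high degree.

The next theorem shows that the remainder cannot be improved beyond logarithms.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, for all $n,p,A$, all $M\ge C_0\sqrt{n+p}$ and every estimator $\widetilde\Theta$,
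\[
\sup_{\|\Theta\|\le M}\ \sum_{j=1}^pa_j\big\{\E|\widetilde\Theta v_j-\Theta v_j|^2-\mathbf R^*(\Theta,v_j)\big\}_+
\ \ge\ \frac{\tr A}{C}\min\Big\{n,p,\frac M{\log(2n)}\Big\}.
\]
\end{theorem}

By Theorem \ref{thm:upper}, the left side is at most $C\tr(A)\min(n,p,M)\log^5(2n)$ for $\widehat\Theta$. The positive parts can be dropped if $\widetilde\Theta v_j\in\mathcal E(v_j)$ for all $j$. They can also be dropped if $A=vv^\T$, which gives the minimax rate over all estimators stated in the introduction.

\section{Covariance shrinkage}\label{sec:cov}

We now adopt the prior of \cite{CX26}, under which the rows of $\Theta$ are independent $\mathrm N(0,\Omega)$. The rows of $Z$ are then $\mathrm N(0,\Sigma)$ with $\Sigma=\Id+\Omega$, and $\E(\Theta\mid Z)=Z(\Id-\Sigma^{-1})$. For an estimate $P$ of $\Sigma^{-1}$, not necessarily symmetric, define
\[
\mathbf L^A_m(P)=\tr[A(P-\Sigma^{-1})^\T S^m(P-\Sigma^{-1})]/\tr A .
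\]
For $A=\Id$ and symmetric $P$, this is their loss $\mathbf L_{m,n}$. Under \eqref{eq:loss}, the excess risk of $Z(\Id-P)$ over the Bayes rule is $n\tr(A)\,\E\mathbf L_1^A(P)$. Thus the Frobenius loss for a non-orthogonal design calls for the weight $A=Q$.

Let $\mathcal D$ be the class of statistics $P$ with $ZPv_j\in\mathcal E(v_j)$ for all $j$. It contains all rotation invariant estimators, and all estimators of the form $\sum_jf_j(S)v_jv_j^\T$. Put $\widehat P=Z^+(Z-\widehat\Theta)$, where $Z^+$ is the Moore--Penrose inverse.

\begin{corollary}\label{cor:cov}
Let $m\ge1$, or let $m=0$ and $p<n$. For every $\Sigma\succeq\Id$ and $0\le k<p$,
\[
\E\mathbf L^A_m(\widehat P)\le\inf_{P\in\mathcal D}\E\mathbf L^A_m(P)
+C\,(\E\|S^{m-1}\|^2)^{1/2}\,\frac{k+\sqrt{(n+p)\,\sigma_{k+1}(\Sigma)}}{n}\,\log^5(2n).
\]
\end{corollary}

The same estimator serves for every $m$, and the case $p=n$ is included when $m\ge1$.

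\subsection{Gain over rotation invariant shrinkage}

Suppose that $p/n\to c\in(0,\infty)$, that the eigenvalues of $\Sigma$ lie in a fixed interval $[1,\bar t]$, and that their empirical distribution converges to $H$. Let $F$ be the limiting spectral distribution of $S$. Put $m_F(\lambda)=\int(x-\lambda)^{-1}dF(x)$ and $\omega(\lambda)=1-c-c\lambda m_F(\lambda)$. Let $\nu_t$ be the probability measure on $[0,\infty)$ with Stieltjes transform $\{t\omega(\lambda)-\lambda\}^{-1}$. These measures encode the eigenvector overlaps of \cite{LP11}, and the Mar\v cenko--Pastur equation says that $\int\nu_t\,dH(t)=F$. For a distribution $G$ on $[1,\bar t]$, define
\[
\ell(G,f)=\iint x\{f(x)-1/t\}^2\,d\nu_t(x)\,dG(t),\qquad \ell(G)=\inf_f\ell(G,f),
\]
where $f$ ranges over bounded continuous functions.

Divide the $v_j$ into a fixed number of groups, and write $A=\sum_kA_k$ accordingly. Assume that $\tr A_k/\tr A\to\pi_k>0$ and that $\tr[A_kg(\Sigma)]/\tr A_k\to\int g\,dG_k$ for every continuous $g$. Put $G=\sum_k\pi_kG_k$. The estimator does not use the grouping.

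\begin{proposition}\label{prop:gain}
Under these assumptions, $\E\mathbf L_1^A\{f(S)\}\to\ell(G,f)$ for every bounded continuous $f$, and
\[
\limsup_{n\to\infty}\E\mathbf L_1^A(\widehat P)\le\sum_k\pi_k\ell(G_k)\le\ell(G).
\]
Suppose also that $c<1$, that $\|A\|=O(\tr A/p)$, and that $F$ is supported on an interval in whose interior it has positive density. Then the last inequality is strict unless all the $G_k$ are equal.
\end{proposition}

For $A=\Id$ we have $G=H$, and $\ell(H)$ is the optimal limiting loss of \cite{CX26}. Under the conditions of the last statement, their optimum is therefore beaten as soon as two groups of directions see different population spectra.

\begin{example}
Let $\beta^{(t)}\sim\mathrm N(0,\tau^2\Id)$ with $\tau>0$ fixed, and take the Frobenius loss. Let the eigenvalues of $Q$ stay in a compact subset of $(0,\infty)$ and have a nondegenerate limiting distribution. Each $v_j$ is an eigenvector of $\Sigma=\Id+\tau^2Q^{-1}$, so $\Sigma^{-1}\in\mathcal D$ and $\E\mathbf L_1^A(\widehat P)=O(n^{-1/2}\log^5n)$. In contrast, $\ell(G)>0$. Indeed, $G$ is nondegenerate, and on a compact interval where $F'>0$ the densities of the $\nu_t$ are bounded below uniformly in $t$ (see Section \ref{sec:S3}).
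\end{example}

\section{Discussion}

A separate shrinkage rule can be learned for every direction of the predictor space. In the proportional regime this costs about $n^{-1/2}$ per coefficient, while the gain over a common rule can be of constant order.

Our bounds use the Gaussian errors and known variance of the regression model. The covariance limits in \cite{CX26} also hold for non-Gaussian data with twelve moments, and our finite-sample bounds do not cover that setting. A factor $\log^6(2n)$ separates Theorems \ref{thm:upper} and \ref{thm:lower}, and the lower bound concerns fixed coefficient matrices rather than Gaussian priors. Finally, the constants in the estimator were chosen to keep the proofs short. They would need calibration before use with a few dozen tissues, and we make no empirical claims.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
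\renewcommand{\theequation}{S.\arabic{equation}}
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of Theorem \ref{thm:upper}}

Choose coordinates in which $v$ is the last basis vector. Write $Z=(Z_-,y)$, $\Theta=(\Theta_-,\theta)$ and $W=(W_-,\xi)$. Then $z=\eta+\zeta$, with $\eta=U^\T\theta$ and $\zeta=U^\T\xi$. Given $(Z_-,U)$, the vector $\zeta$ is standard normal. Note that $L\ge70$ and $e^{-L}\le(2n)^{-100}$.

\subsection{Two lemmas on fits}

Minimizing the number of pieces subject to multiscale tests is a device of \cite{DK01} and \cite{FMS14}. The next two lemmas adapt it to our setting.

\begin{lemma}\label{lem:noise}
Let $\mathcal G_1$ be the event that $\zeta\in\mathcal C_{\{1,\dots,n\}}$ and that $\sum_{i\in I}z_i^2\ge L/4$ for every interval $I$ of length $L$. Then $\PP(\mathcal G_1^c)\le5n^2e^{-L/4}$.
\end{lemma}

\begin{proof}
Condition on $(Z_-,U)$ and put $Y_i=(z_i\zeta_i-1)/(L+\eta_i^2)^{1/2}$. For a unit vector $a$, the variable $a^\T Y$ is the sum of a centered normal variable of variance at most $1$ and of $\sum_ic_i(\zeta_i^2-1)$, where $\sum_ic_i^2\le1/L$. The first term exceeds $3\sqrt L$ with probability at most $e^{-3L}$. We have $\log\E e^{t(\zeta_i^2-1)}\le2t^2$ for $|t|\le1/4$. By Chernoff's bound with parameter $\sqrt L/4$, the second term exceeds $13\sqrt L$ with probability at most $e^{1/8-13L/4}\le e^{-3L}$.

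For fixed $I$, the vectors $(f(s_i)(L+\eta_i^2)^{1/2})_{i\in I}$ with $f\in\mathcal P$ form a space of dimension at most $L$. Its unit sphere has a $1/2$-net of size at most $5^L$. So, outside an event of probability $2e^{-L}$,
\[
\Big\{\sum_{i\in I}f(s_i)(z_i\zeta_i-1)\Big\}^2\le32^2L\sum_{i\in I}f(s_i)^2(L+\eta_i^2)\qquad\text{for all }f\in\mathcal P .
\]
Outside an event of probability $2ne^{-L/2}$ we have $\max_i|\zeta_i|\le\sqrt L$, and then $L+\eta_i^2\le3(L+z_i^2)$. This gives \eqref{eq:test}. Finally, $\E e^{-3z_i^2/2}\le1/2$, so a sum of $L$ of the $z_i^2$ is below $L/4$ with probability at most $e^{3L/8}2^{-L}\le e^{-L/4}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:close}
On $\mathcal G_1$, any two fits $g,g'$ on an interval $J$ satisfy $|g-g'|^2\le CL^3$.
\end{lemma}

\begin{proof}
Put $u=g-g'$. There is $f\in\mathcal P$ such that the vector $x_i=f(s_i)z_i$ satisfies $|u-x|\le2$. Split $J$ into at most $2L$ intervals $I$ on which $f(s_i)^2$ is monotone in $i$. It suffices to prove $|u_I|\le CL$ for each of them.

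Cut $I$ into runs of length $L$, starting from the end where $f(s_i)^2$ is largest. The last run may be shorter. Let $I'$ be $I$ without its first run. The sum of $f(s_i)^2$ over any later run is at most $L$ times the minimum of $f(s_i)^2$ over the preceding run. On $\mathcal G_1$, this is at most four times the sum of $x_i^2$ over the preceding run. Hence $\sum_{i\in I'}f(s_i)^2\le4|x_I|^2$.

Applying \eqref{eq:test} on $I'$ to both $g$ and $g'$ gives $|\langle u_{I'},x_{I'}\rangle|\le CL|x_I|\le CL(|u_I|+2)$. The first run contributes at most $4L^2$ to $|u_I|^2$. Therefore
\[
|u_I|^2\le4L^2+CL(|u_I|+2)+2|u_I|,
\]
which implies $|u_I|\le CL$.
\end{proof}

\subsection{Structure of the oracle}

Let $J_0=\{i:s_i=0\}$ and $J_+=\{i:s_i>0\}$. Almost surely $J_+$ has $\min(n,p-1)$ elements, the positive $s_i$ are distinct, and every $z_i$ is nonzero. Let $V$ have columns $V_i=Z_-^\T U_i/s_i$ for $i\in J_+$.

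\begin{proposition}\label{prop:structure}
There exist a countably valued function $\mathcal T$ of $(s,U,V)$ and an event $\mathcal G_2$, with $\PP(\mathcal G_2^c)\le4n^3e^{-L}$, for which the following holds. Put $\mathcal F=\sigma(s,y,z,\mathcal T)$ and $\psi=\E(\zeta\mid\mathcal F)$. Almost surely on $\mathcal G_2$, there is a partition of $\{1,\dots,n\}$ into at most $CL^2\mathsf N(\Theta)$ intervals $J$, each satisfying
\[
\dist(\psi_J,\mathcal K_J)\le\sqrt n\,\epsilon,\qquad\text{where }\epsilon=|\xi|\{e^{-L}+\PP(\mathcal G_2^c\mid\mathcal F)\}.
\]
\end{proposition}

\begin{proof}
Let $k$ minimize $k+\sigma_{k+1}(\Theta)$, and put
\[
\Lambda=\sigma_{k+1}(\Theta)+2(\sqrt n+\sqrt p+\sqrt{2L})\le\sigma_{k+1}(\Theta)+C\sqrt{n+p}.
\]
Let $J_*$ be $J_+$ without its $k$ largest indices; it may be empty. Define a symmetric matrix $b$ and a function $\mathcal H$ by
\[
b_{ij}=\tfrac12(U_i^\T\Theta_-V_j+U_j^\T\Theta_-V_i)\quad(i,j\in J_+),\qquad
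\mathcal H(U,V)=\sum_{i\in J_+}s_ib_{ii}=\tr(\Theta_-^\T Z_-).
\]
Let $\mu$ be the law under which $U$ and $V$ are independent uniform orthonormal frames. If $\Theta_-=0$, this is their law given $(s,y)$. In general, the Gaussian likelihood ratio shows that their law given $(s,y)$ is proportional to $e^{\mathcal H}d\mu$.

An orthogonal map $R$ of $\RR^{J_+}$, extended by the identity on $J_0$, acts by $(U,V)\mapsto(UR,VR)$. This action preserves $\mu$ and sends $(b,z,\zeta)$ to $(R^\T bR,R^\T z,R^\T\zeta)$.

\medskip\noindent\emph{Step 1: approximate monotonicity.}
For fixed $R$, invariance of $\mu$ gives $\E\exp\{\mathcal H(UR,VR)-\mathcal H(U,V)\}=1$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\mathcal H(UR,VR)-\mathcal H(U,V)\le L
\end{equation}
outside an event of probability $e^{-L}$. We apply this to all transpositions. We also apply it, for all $i<j<l$ in $J_+$ and both signs, to the map
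\[
e_l\mapsto(e_i\pm e_j)/\sqrt2,\qquad e_i\mapsto(e_i\mp e_j)/\sqrt2,\qquad e_j\mapsto e_l
\]
that fixes the other basis vectors. Let $\mathcal G_2$ be the event that all these inequalities hold and that $\|W_-\|\le\sqrt n+\sqrt p+\sqrt{2L}$. By Gaussian concentration of the norm and a union bound, $\PP(\mathcal G_2^c)\le4n^3e^{-L}$.

On $\mathcal G_2$, the transpositions give
\begin{equation}\label{eq:swap}
b_{jj}\le b_{ll}+L/(s_l-s_j)\qquad(j<l).
\end{equation}
For a triple, put $\beta=(b_{ii}+b_{jj})/2\pm b_{ij}$. The left side of \eqref{eq:markov} equals
$(s_l-s_i)(\beta-b_{ll})-(s_j-s_i)(b_{jj}-b_{ll})$. With \eqref{eq:swap}, this yields
\begin{equation}\label{eq:triple}
(b_{ii}+b_{jj})/2+|b_{ij}|\le b_{ll}+L/(s_l-s_j)\qquad(i<j<l).
\end{equation}
Also, $s_i\le\sigma_{k+1}(\Theta)+\|W_-\|$ for $i\in J_*$, and $\|b-\diag(s_{J_+})\|\le\|W_-\|$. Writing $b_I$ for a principal submatrix, we thus have on $\mathcal G_2$
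\begin{equation}\label{eq:range}
\max_{i\in J_*}s_i\le\Lambda,\qquad\|b_{J_*}\|\le\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: a partition determined by few diagonal entries.}
Call a dyadic interval $D=[x,x+h)$ with $h\in\{1,\frac12,\frac14,\dots\}$ \emph{occupied} if it contains some $s_i$ with $i\in J_*$. Its \emph{right marker} is the smallest $j\in J_*$ with $s_j\ge x+2h$. Its \emph{left marker} is the largest $j\in J_*$ with $s_j<x-h$. Let $\beta_+(D)$ and $\beta_-(D)$ be the values of $b_{jj}$ at these markers, clipped to $[-\Lambda,\Lambda]$. If a marker does not exist, use $\beta_+(D)=\Lambda$ or $\beta_-(D)=-\Lambda$, respectively. The clipping has no effect on $\mathcal G_2$.

Start with the occupied intervals of length $1$. Replace $D$ by its occupied halves whenever
\begin{equation}\label{eq:split}
\beta_+(D)-\beta_-(D)>2L/h .
\end{equation}
The process stops, because \eqref{eq:split} requires $h>L/\Lambda$. Let $\mathcal T$ be the collection of all intervals visited, and call the unsplit ones \emph{leaves}. Given $s$, the event $\{\mathcal T=T\}$ depends only on the $b_{jj}$ for which $j$ is a marker of an interval in $T$.

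We now bound the size of $\mathcal T$ on $\mathcal G_2$. List the split intervals of length $h$ in increasing order, and keep the first, the seventh, and so on. Suppose that $r\ge1$ are kept. Between consecutive kept intervals $D<D'$ lie at least five occupied intervals of length $h$. The right marker of $D$ falls in one of the first two of these, and the left marker of $D'$ falls in one of the last two. Their singular values therefore differ by at least $h$, and \eqref{eq:swap} gives $\beta_+(D)-\beta_-(D')\le L/h$. Summing \eqref{eq:split} over the kept intervals gives
\[
2rL/h\le2\Lambda+(r-1)L/h .
\]
Hence at most $6r\le12\Lambda h/L$ intervals of length $h$ are split, and at most $24\Lambda/L$ are split in all. So $\mathcal T$ has at most $\Lambda+1+48\Lambda/L\le3\Lambda$ members, and there are at most $6\Lambda$ markers.

Cut each leaf into $12L^2$ equal \emph{cells}. Partition $\{1,\dots,n\}$ as follows. Keep $J_0$ as one interval. Make a singleton of each marker and of each index in $J_+\setminus J_*$. Group the remaining indices into maximal intervals whose singular values lie in one cell. This partition is $\mathcal F$-measurable, and on $\mathcal G_2$ it has at most $1+k+36\Lambda L^2+12\Lambda$ intervals.

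Let $D$ be a leaf of length $h$, and let $i\ne j$ in $J_*$ have $s_i,s_j\in D$. On $\mathcal G_2$, use \eqref{eq:swap} and \eqref{eq:triple} at the markers of $D$, or \eqref{eq:range} if a marker is missing. This gives
\[
\beta_-(D)-L/h\le b_{ii}\le\beta_+(D)+L/h,\qquad |b_{ij}|\le\beta_+(D)-\beta_-(D)+2L/h .
\]
Since \eqref{eq:split} fails for a leaf, the number $\alpha=\beta_-(D)-L/h$ satisfies
\begin{equation}\label{eq:entries}
|b_{ij}-\alpha\,1\{i=j\}|\le4L/h\qquad\text{for all }i,j\in J_*\text{ with }s_i,s_j\in D .
\end{equation}

\medskip\noindent\emph{Step 3: sign changes in a Lanczos basis.}
Fix $(s,y)$ and a value $T$ of $\mathcal T$. Let $I\subset J_*$ consist of $L+1$ indices, none of them a marker, whose singular values lie in one cell of a leaf of length $h$. The set $I$ need not be an interval. Put $D_I=\diag(s_I)$. Orthonormalize $z_I,D_Iz_I,\dots,D_I^Lz_I$ to obtain a basis $q_0,\dots,q_L$ of $\RR^I$. This basis depends only on $(s,z)$. The matrix $D_I$ is tridiagonal in it, and $q_0,\dots,q_{L-1}$ span $\mathcal K_I$.

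For $\varepsilon\in\{-1,1\}^L$, let $R_\varepsilon$ fix $q_0$ and the coordinates outside $I$, and let it send $q_l$ to $\varepsilon_1\cdots\varepsilon_lq_l$. Then $R_\varepsilon z=z$, so the maps $(U,V)\mapsto(UR_\varepsilon,VR_\varepsilon)$ form a group action that preserves $z$. Under $\mu$, the law of $(U,V)$ given $z$ is invariant under right multiplication by any orthogonal map of $\RR^{J_+}$ that fixes $z$. The action therefore preserves $\mu$. It also preserves $\{\mathcal T=T\}$, because it does not change $b_{jj}$ for $j\notin I$.

Since $D_I$ is tridiagonal,
\[
\mathcal H=\mathcal H_0+\sum_{l=1}^L\gamma_l,\qquad \gamma_l=2\,(q_{l-1}^\T D_Iq_l)(q_{l-1}^\T b_Iq_l),
\]
where $\mathcal H_0$ is invariant under the action. The action multiplies $\gamma_l$ by $\varepsilon_l$, and it multiplies $q_L^\T\zeta_I$ by $\prod_l\varepsilon_l$. Averaging over an orbit with weights $e^{\mathcal H}$ therefore multiplies $q_L^\T\zeta_I$ by
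\[
\frac{\sum_\varepsilon\prod_l\varepsilon_le^{\varepsilon_l\gamma_l}}{\sum_\varepsilon\prod_le^{\varepsilon_l\gamma_l}}=\prod_{l=1}^L\tanh\gamma_l ,
\]
which is the classical end-to-end correlation of an Ising chain. Since $z$ and $\{\mathcal T=T\}$ are invariant, we obtain
\begin{equation}\label{eq:ising}
q_L^\T\psi_I=\E\Big(q_L^\T\zeta_I\prod_{l=1}^L\tanh\gamma_l\ \Big|\ \mathcal F\Big)\qquad\text{on }\{\mathcal T=T\}.
\end{equation}
As $q_{l-1}\perp q_l$, we may subtract multiples of the identity from $D_I$ and $b_I$ in the formula for $\gamma_l$. On $\mathcal G_2\cap\{\mathcal T=T\}$, the length of a cell and \eqref{eq:entries} then give
\[
|\gamma_l|\le2\cdot\frac h{24L^2}\cdot(L+1)\frac{4L}h=\frac{L+1}{3L}\le e^{-1}.
\]
The norm $|\zeta|=|\xi|=|y-\theta|$ is $\mathcal F$-measurable. Hence \eqref{eq:ising} implies $\dist(\psi_I,\mathcal K_I)=|q_L^\T\psi_I|\le\epsilon$. Almost surely, this holds for all the countably many pairs $(T,I)$.

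\medskip\noindent\emph{Step 4: conclusion.}
Let $J\subset J_+$ be an interval of the partition. If it has at most $L$ elements, then $\mathcal K_J=\RR^J$ by interpolation. Otherwise, consider the convex sets $\{f\in\mathcal P:|\psi_i-f(s_i)z_i|\le\epsilon\}$ for $i\in J$. By Step 3, any $L+1$ of them intersect. Since $\dim\mathcal P=L$, Helly's theorem shows that they all intersect. Thus $\dist(\psi_J,\mathcal K_J)\le\sqrt n\,\epsilon$.

For $J_0$, multiply $U$ on the right by the map that fixes $\RR^{J_+}$ and $z_{J_0}$ and equals $-\Id$ on their orthogonal complement. This preserves $\mu$, $z$, $\mathcal H$ and $\mathcal T$. So $\psi_{J_0}$ is a multiple of $z_{J_0}$, and it lies in $\mathcal K_{J_0}$.

The partition into $J_0$ and singletons also has the required property, and it has at most $2\min(n,p)$ intervals. The smaller of the two partitions proves the proposition.
\end{proof}

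\subsection{Completion of the proof}

We may assume $\E\|\Phi\|^2<\infty$. Let $\delta\in\mathcal E(v)$. Extend $V$ to an orthogonal matrix $\bar V$, and put $R=\diag(\bar V,1)$. Then $U^\T\delta(Z)=\delta(U^\T ZR)$ is a function of $(s,z)$. Thus $\delta=U(z-g)$ with $g$ $\mathcal F$-measurable, and $U^\T(\delta-\theta)=\zeta-g$. The matrix
\[
\widetilde\Phi=U^\T\Phi U=w\big[\{\diag(s_i^2)+zz^\T\}/n\big]
\]
is also $\mathcal F$-measurable. Conditioning on $\mathcal F$ gives
\[
\mathbf R_w(\delta;\Theta,v)=\E(\zeta-\psi)^\T\widetilde\Phi(\zeta-\psi)+\E(g-\psi)^\T\widetilde\Phi(g-\psi).
\]
The same identity holds for $\hat\theta_v$, with $g=\hat g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:regret}
\mathbf R_w(\hat\theta_v;\Theta,v)-\mathbf R^*_w(\Theta,v)\le(\E\|\Phi\|^2)^{1/2}(\E|\hat g-\psi|^4)^{1/2}.
\end{equation}

Put $\mathcal G=\mathcal G_1\cap\mathcal G_2$, $\rho=\PP(\mathcal G^c\mid\mathcal F)$ and $\mathcal G'=\mathcal G\cap\{\rho\le e^{-L/10}\}$. We have $\PP(\mathcal G^c)\le9n^3e^{-L/4}$. By Markov's inequality, $\mathcal G'$ fails with probability at most $18n^3e^{-3L/20}\le n^{-12}$.

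On $\mathcal G'$, define $\psi'=\E(\zeta1_{\mathcal G}\mid\mathcal F)/(1-\rho)$. The set $\mathcal C_{\{1,\dots,n\}}$ is closed, convex and determined by $(s,z)$, and it contains $\zeta$ on $\mathcal G$. It therefore contains $\psi'$. Moreover, $|\psi-\psi'|\le2\rho|\xi|$ and $|\xi|\le\sqrt{nL}$. For each interval $J$ in Proposition \ref{prop:structure}, it follows that
\[
\dist(\psi'_J,\mathcal K_J)\le\sqrt n\,\epsilon+|\psi-\psi'|\le4n\sqrt L\,e^{-L/10}\le1 .
\]
So $\psi'$ is a fit on each of these intervals. The partition defining $\hat g$ has no more intervals than this one, and their common refinement has at most $CL^2\mathsf N(\Theta)$ intervals. On each of them, both $\hat g$ and $\psi'$ are fits. Lemma \ref{lem:close} and $|\psi-\psi'|\le1$ now give
\[
|\hat g-\psi|^2\le CL^5\mathsf N(\Theta)\qquad\text{on }\mathcal G'.
\]
Off $\mathcal G'$ we use $|\hat g-\psi|\le\sqrt{nL}+|\xi|$. By the Cauchy--Schwarz inequality, that event contributes at most $C(nL)^2n^{-6}\le C$ to $\E|\hat g-\psi|^4$. Substituting in \eqref{eq:regret} proves the first assertion. The second follows from \eqref{eq:loss}. \qed

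\section{Proof of Theorem \ref{thm:lower}}

In this section, $o(1)$ denotes quantities that tend to zero as $C_0\to\infty$, uniformly in all other parameters. Work in the basis $(v_j)$, ordered so that $a_1\le\dots\le a_p$. Put
\[
\Delta=C_0\log\{2\min(n,p)\}\le M,\qquad K=\min\{n,\lfloor p/2\rfloor,\lceil M/(4\Delta)\rceil\}.
\]
For $i\le K$, let $d_i=M/2-(i-1)\Delta\ge M/4$. Consider the prior
\[
\Theta=\begin{pmatrix}D&\Gamma\\0&0\end{pmatrix},\qquad D=\diag(d_1,\dots,d_K),
\]
where the entries of $\Gamma$ are independent and equal $-1,0,1$ with probabilities $\frac1{10},\frac45,\frac1{10}$. Expectations below include the prior. We use the standard bound $C\sqrt{n+p}$ for the expected norm of an $n\times p$ matrix with independent, centered, uniformly sub-Gaussian entries. In particular, $\PP(\|\Theta\|>M)=o(1)$.

Fix $j>K$. Let $\theta$ and $y$ be the $j$th columns of $\Theta$ and $Z$, and let $Z_-$ consist of the other columns of $Z$. Then $Z_-$ is independent of $(\theta,y)$. Let $t_1>\dots>t_K$ be its leading singular values, with left singular vectors $u_1,\dots,u_K$.

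\medskip\noindent\emph{Step 1: with suitable signs, $\E|u_i-e_i|^2=o(1)$ for $i\le K$.}
We combine a Schur complement with a relative perturbation bound, in the spirit of \cite{JW23}. Partition $Z_-$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, with $Z_{11}$ of size $K\times K$. After reordering, its symmetric dilation $\mathcal Z$ has the independent blocks
\[
\mathcal Z_{11}=\begin{pmatrix}0&Z_{11}\\Z_{11}^\T&0\end{pmatrix},\quad
\mathcal Z_{12}=\begin{pmatrix}0&Z_{12}\\Z_{21}^\T&0\end{pmatrix},\quad
\mathcal Z_{22}=\begin{pmatrix}0&Z_{22}\\Z_{22}^\T&0\end{pmatrix}.
\]
With probability $1-o(1)$ we have $\|Z_--\E Z_-\|=o(M)$. In that case $\|\mathcal Z_{22}\|\le M/16$, $\|\mathcal Z_{12}\|=o(M)$ and $t_K\ge M/8$.

Condition on $Z_{22}$, assuming only that $\|Z_{22}\|\le M/16$. For $t\ge M/8$, put
\[
\mathcal S(t)=\mathcal Z_{11}+\mathcal Z_{12}(t-\mathcal Z_{22})^{-1}\mathcal Z_{12}^\T .
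\]
The matrix $\mathcal Z-t$ is congruent to $\{\mathcal S(t)-t\}\oplus(\mathcal Z_{22}-t)$, whose second summand is negative definite. So, on the event above, $t_i$ is the $i$th largest eigenvalue of $\mathcal S(t_i)$. The unit eigenvector of $\mathcal Z$ for $t_i$ has a first block $x$ with $\mathcal S(t_i)x=t_ix$. Its second block is $(t_i-\mathcal Z_{22})^{-1}\mathcal Z_{12}^\T x$, which has norm $o(1)$.

The rows of $\mathcal Z_{12}$ are independent and centered, and they are identically distributed within each half. The conditional mean of $\mathcal S(t)$ is therefore
\[
\bar{\mathcal S}(t)=\begin{pmatrix}\alpha(t)\Id&D\\D&\alpha'(t)\Id\end{pmatrix},\qquad |\alpha(t)|+|\alpha'(t)|\le C(n+p)/M=o(M).
\]
Each entry of $\mathcal Z_{12}\mathcal Z_{22}^r\mathcal Z_{12}^\T$ is a quadratic form in independent centered variables with bounded fourth moments. Its conditional variance is at most $C\|\mathcal Z_{22}^r\|_F^2\le C(n+p)(M/16)^{2r}$. Expand $(t-\mathcal Z_{22})^{-1}=\sum_{r\ge0}t^{-r-1}\mathcal Z_{22}^r$ and apply Minkowski's inequality. For each entry of $\mathcal S(t)-\bar{\mathcal S}(t)$, the supremum of its modulus over $t\ge M/8$ then has second moment at most $C$.

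Fix $i\le K$. Let $\Xi$ be diagonal, with entry $\Xi_l=\Delta(1+|l-i|)$ in positions $l$ and $K+l$. It commutes with $\bar{\mathcal S}(t)$. Put
\[
\epsilon=\sup_{t\ge M/8}\|\Xi^{-1/2}\{\mathcal S(t)-\bar{\mathcal S}(t)\}\Xi^{-1/2}\| .
\]
Bounding by the Frobenius norm gives $\E(\epsilon^2\mid Z_{22})\le C(\tr\Xi^{-1})^2\le C\{\log(2K)/\Delta\}^2=o(1)$.

The eigenvalues of $\bar{\mathcal S}=\bar{\mathcal S}(t_i)$ are
\[
\mu_l^\pm=(\alpha+\alpha')/2\pm\{d_l^2+(\alpha-\alpha')^2/4\}^{1/2},
\]
with eigenvectors supported on $\{l,K+l\}$. The $i$th largest is $\mu_i^+$. Every other $\mu_l^\pm$ differs from it by at least $\Xi_l/4$. Indeed, $|\mu_l^+-\mu_i^+|\ge|l-i|\Delta/2$, while $\mu_i^+-\mu_l^-\ge M/2$ and $\Xi_l\le5M/4$.

Suppose that $\epsilon\le1/16$. The inequalities $\bar{\mathcal S}-\epsilon\Xi\preceq\mathcal S(t_i)\preceq\bar{\mathcal S}+\epsilon\Xi$ give $|t_i-\mu_i^+|\le\epsilon\Delta$. Let $x'$ be the part of $x$ orthogonal to the eigenvector for $\mu_i^+$. Then
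\[
(\tfrac14-\epsilon)|\Xi^{1/2}x'|\le|\Xi^{-1/2}(\bar{\mathcal S}-t_i)x|\le\epsilon|\Xi^{1/2}x|\le\epsilon(\sqrt\Delta+|\Xi^{1/2}x'|).
\]
Hence $|x'|\le8\epsilon$. With probability $1-o(1)$, the coordinates of the unit vector $u_i$ other than the $i$th thus have total norm $o(1)$. This proves the claim.

\medskip\noindent\emph{Step 2: the oracle risk.}
Let $I=\{i\le K:\theta_i\ne0\}$. For fixed $\Theta$, the rule $\delta=\frac12\sum_{i\in I}u_iu_i^\T y$ belongs to $\mathcal E(v_j)$. The rule $\delta_0=\frac12\sum_{i\in I}e_ie_i^\T y$ has $\E|\delta_0-\theta|^2=K/10$. Given $(Z_-,I)$, the vector $y$ is centered, with covariance at most $2\Id$. By Step 1,
\[
\E|\delta-\delta_0|^2\le\tfrac12\E\Big\|\sum_{i\in I}(u_iu_i^\T-e_ie_i^\T)\Big\|_F^2\le2\sum_{i\le K}\E|u_i-e_i|^2=o(K).
\]
So $\E\mathbf R^*(\Theta,v_j)\le0.11K$ when $C_0$ is large.

\medskip\noindent\emph{Step 3: the risk of an arbitrary estimator.}
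For $i\le K$ we have $\E(\theta_i\mid Z)=\E(\theta_i\mid y_i)$. With $\phi$ the standard normal density,
\[
\E\{\E(\theta_i\mid y_i)^2\}\le\int\frac{\{\phi(x-1)-\phi(x+1)\}^2/100}{4\phi(x)/5}\,dx=\frac{\sinh1}{20}.
\]
The Bayes risk for $\theta_i$ is thus at least $1/5-(\sinh1)/20>0.14$. Clipping the first $K$ coordinates of $\widetilde\Theta v_j$ to $[-1,1]$ does not increase their loss, and it bounds that loss by $4K$. Hence, for large $C_0$,
\[
\E\big[1\{\|\Theta\|\le M\}\,|\widetilde\Theta v_j-\theta|^2\big]\ge0.14K-4K\,\PP(\|\Theta\|>M)\ge0.13K .
\]
So the regret in direction $v_j$, integrated over $\{\|\Theta\|\le M\}$, is at least $0.02K$ for every $j>K$. Since $\sum_{j>K}a_j\ge\tr(A)/2$, the supremum in the theorem is at least $0.01K\tr A$. \qed

\section{Proofs of Section \ref{sec:cov}}\label{sec:S3}

\subsection{Proof of Corollary \ref{cor:cov}}

Take $w(x)=x^{m-1}$ for $x>0$ and $w(0)=0$. Then $Z^\T\Phi Z=nS^m$ and $\|\Phi\|=\|S^{m-1}\|$, which we may assume is square integrable. Put $\bar\theta=\E(\Theta v_j\mid Z)=Z(\Id-\Sigma^{-1})v_j$. For any estimator $\delta$, the prior average of $\mathbf R_w(\delta;\Theta,v_j)$ equals $\E(\delta-\bar\theta)^\T\Phi(\delta-\bar\theta)$ plus a finite constant that does not depend on $\delta$. For $\delta=Z(\Id-P)v_j$, the first term is
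\[
n\,\E\,v_j^\T(P-\Sigma^{-1})^\T S^m(P-\Sigma^{-1})v_j .
\]
The same formula holds for $\hat\theta_{v_j}$ with $P=\widehat P$, because $\hat\theta_{v_j}-Z(\Id-\widehat P)v_j=(\Id-ZZ^+)\hat\theta_{v_j}$ lies in the kernel of $\Phi$.

Write $\Theta=W'\Omega^{1/2}$ with $W'$ standard Gaussian. Then $\sigma_{k+1}(\Theta)\le\|W'\|\sigma_{k+1}(\Omega)^{1/2}$, and so
\[
\{\E\mathsf N(\Theta)^2\}^{1/2}\le k+C\sqrt{(n+p)\,\sigma_{k+1}(\Sigma)} .
\]
Integrate Theorem \ref{thm:upper} over the prior and apply the Cauchy--Schwarz inequality to the remainder. Summing over $j$ with weights $a_j/(n\tr A)$ gives the result. \qed

\subsection{Proof of Proposition \ref{prop:gain}}

We use the following case of \citet[Theorem 1]{RM11}. Under our assumptions, if the deterministic matrices $T_n$ have bounded trace norm and $\operatorname{Im}\lambda>0$, then
\[
\tr T_n\big[(S-\lambda)^{-1}-\{\omega(\lambda)\Sigma-\lambda\}^{-1}\big]\to0\qquad\text{almost surely.}
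\]
Take $T_n=q(\Sigma)A_kq(\Sigma)/\tr A_k$, where $q(t)$ is $1$, $1/t$ or $1+1/t$. The positive measure $g\mapsto\tr[T_ng(S)]$ then converges weakly to $\int q(t)^2\nu_t\,dG_k(t)$. The norm $\|S\|$ is bounded almost surely and in $L^2$. Expanding the square in the loss, and obtaining the cross term by polarization, gives $\E\mathbf L_1^{A_k}\{f(S)\}\to\ell(G_k,f)$. Summing over $k$ proves the first assertion.

Let $\Pi_k$ be the projection onto the span of the $k$th group. For bounded continuous $f_k$, the statistic $\sum_kf_k(S)\Pi_k$ lies in $\mathcal D$, and its expected loss tends to $\sum_k\pi_k\ell(G_k,f_k)$. Corollary \ref{cor:cov} gives the first inequality. The second holds because $\ell(G,f)$ is linear in $G$.

For strictness, let $[x_0,x_1]$ be the support of $F$. The condition on $\|A\|$ bounds $G_k$ by a multiple of $H$. So $F_k=\int\nu_t\,dG_k(t)$ is bounded by a multiple of $F$, and it is carried by $(x_0,x_1)$. Let $m_k$ be its Stieltjes transform. By \cite{SC95}, $m_F$ extends continuously to $(0,\infty)$, with imaginary part $\pi F'$. Wherever $F'(x)>0$ we have $\operatorname{Im}\omega(x)<0$. At such points $\nu_t$ has the positive density $\pi^{-1}\operatorname{Im}\{t\omega(x)-x\}^{-1}$, which is jointly continuous in $(t,x)$.

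Let $f_k^*(x)$ be the conditional mean of $1/t$ given $x$ under $d\nu_t(x)\,dG_k(t)$. Continuous functions are dense in $L^2(F_k)$, so
\begin{equation}\label{eq:pyth}
\ell(G_k,f)=\ell(G_k)+\int x(f-f_k^*)^2\,dF_k .
\end{equation}
From the identity $\{t(t\omega-x)\}^{-1}=x^{-1}\{\omega/(t\omega-x)-1/t\}$ we get, on $(x_0,x_1)$,
\[
f_k^*(x)=\frac{\operatorname{Im}\{\omega(x)m_k(x)\}}{x\operatorname{Im}m_k(x)}
=\frac{1-c}x-c\operatorname{Re}m_F(x)-c\operatorname{Im}m_F(x)\cot\arg m_k(x).
\]
When $G_k=H$, this reduces to $\{1-c-2cx\operatorname{Re}m_F(x)\}/x$, the reciprocal of the optimal shrinkage function of \cite{CX26}.

Suppose that $\ell(G)=\sum_k\pi_k\ell(G_k)$. By \eqref{eq:pyth} and positivity of the densities, the $f_k^*$ agree almost everywhere on $(x_0,x_1)$. Hence so do the functions $\arg m_k$. Each of these equals $0$ to the left of $x_0$ and $\pi$ to the right of $x_1$. They are bounded and harmonic in the upper half-plane, so they coincide there. The ratios $m_k/m_{k'}$ are therefore constant, and their behavior at infinity shows that they equal $1$.

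Finally, $\omega(\lambda)m_k(\lambda)$ is the Stieltjes transform of $G_k$ at $\lambda/\omega(\lambda)$. Near infinity, $\lambda/\omega(\lambda)$ is a nonconstant analytic function. The Stieltjes transforms of the $G_k$ thus agree on an open set, and the $G_k$ are equal. \qed

\end{document}
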